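# A short proof of the strong consistency of the smoothed empirical ROC curve

Claude

*Autonomous unpublished manuscript*

**Abstract** Jokiel-Rokita and Pulit introduced a continuous estimator of the receiver operating characteristic (ROC) curve and stated that it converges uniformly, almost surely, whenever the two distribution functions are continuous. Their proof also uses assumptions on derivatives. We give a short proof which needs only monotonicity and the strong law of large numbers at the points of a finite grid. Besides continuity, we assume only that the support of the diseased population is contained in the support of the healthy one. We also show that uniform convergence fails without this condition. Thus the proof covers every pair of continuous distribution functions for which the assertion is true.

**Keywords** Receiver operating characteristic (ROC) curve · Smoothed empirical distribution function · Strong consistency

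## 1 Introduction

The receiver operating characteristic (ROC) curve shows how well a diagnostic score separates two populations. Let $F$ and $G$ be the distribution functions of the score among healthy and diseased individuals, respectively. A cutoff point $c$ gives the false positive rate $1-F(c)$ and the true positive rate $1-G(c)$. Expressing the second rate through the first, one obtains

$$ROC(t)=1-G\big(F^{-1}(1-t)\big),\qquad t\in[0,1].\tag{1}$$

Hsieh and Turnbull (1996) proved, under regularity assumptions, that the empirical version of (1) converges uniformly with probability one. That estimator is a step function. Lloyd (1998) studied a kernel alternative. Jokiel-Rokita and Pulit (2013), developing an idea of Zieliński (2007), obtained a continuous estimator by spreading the mass of each observation over an interval determined by its neighbours.

The main theorem of Jokiel-Rokita and Pulit (2013) asserts the almost sure uniform convergence of their estimator. Its proof combines the Glivenko–Cantelli theorem, a lemma on the convergence of inverse functions, and separate estimates on three parts of $[0,1]$. The statement assumes only that $F$ and $G$ are continuous, but the proof also uses $F'>0$ on $\mathbb R$ and $\sup G'<\infty$. Some additional assumption is unavoidable, because the statement as printed is false (see Sect. 3).

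Shorter arguments are known for related estimators. Bianco et al. (2024, proof of Theorem 4.1) start from uniformly consistent estimators of the distribution functions and deduce convergence of the ROC estimator at each fixed $t$. They then obtain uniformity from monotonicity and the continuity of the ROC curve, as in Pólya's theorem. Hajek and Kang (2022, Lemma 1) compare two ROC curves at common cutoff points and bound their Lévy distance by the uniform distances between the distribution functions. Uniform convergence follows from such a bound once the Glivenko–Cantelli theorem and the uniform continuity of the true curve are available. Each route therefore establishes uniformity twice, first in $c$ and then in $t$.

In this paper we do it once. We take the grid of quantiles from the textbook proof of the Glivenko–Cantelli theorem (e.g. van der Vaart 1998, Theorem 19.1) and compare the curves at common cutoff points, as Hajek and Kang do, but only on this grid. The simplification comes from one observation: if the grid consists of quantiles of $G$, then finitely many strict inequalities force the true and the estimated quantile of $F$ into the same cell or into adjacent cells. We need neither the Glivenko–Cantelli theorem nor Pólya's theorem, and we use no convergence of quantiles, no derivatives and no continuity property of the ROC curve.

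In Sect. 2 we recall the estimator and prove its strong consistency for continuous $F$ and $G$ satisfying a support condition. In Sect. 3 we show that this condition is necessary. Section 4 contains some final remarks.

## 2 Smoothed empirical ROC curve

Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be sequences of i.i.d. random variables with continuous distribution functions $F$ and $G$, respectively. The samples consist of the first $m\ge2$ and the first $n\ge2$ terms, and we discard the null event on which either sequence contains a tie. Every distribution function is given the values $0$ at $-\infty$ and $1$ at $+\infty$. We put $F^{-1}(u)=\inf\{x\in\mathbb R:F(x)\ge u\}\in[-\infty,\infty]$. Since $F$ is continuous, $F(F^{-1}(u))=u$ for all $u\in[0,1]$.

The estimator of Jokiel-Rokita and Pulit (2013) is constructed as follows. Let $L$ and $U$ be random variables such that $[L,U]$ contains both samples, and let $X_{1:m}<\dots<X_{m:m}$ be the order statistics of the first sample. Denote

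$$Q_1=L,\qquad Q_j=\frac{X_{(j-1):m}+X_{j:m}}{2}\quad(j=2,\dots,m),\qquad Q_{m+1}=U.$$

Let $T$ be a continuous function which equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$ and is strictly increasing on $[0,1]$. Set

$$\widehat F_m(x)=\frac1m\sum_{j=1}^m T\left(\frac{x-Q_j}{Q_{j+1}-Q_j}\right),\tag{2}$$

and define $\widehat G_n$ in the same way from the second sample. Both are continuous distribution functions which increase strictly from $0$ to $1$ on $[L,U]$. With $\widehat F_m^{-1}\colon[0,1]\to[L,U]$ denoting the inverse function, the estimator is

$$\widehat{ROC}_{m,n}(t)=1-\widehat G_n\big(\widehat F_m^{-1}(1-t)\big),\qquad t\in[0,1].\tag{3}$$

**Lemma 1** *For each fixed $c\in\mathbb R$, almost surely, $\widehat F_m(c)\to F(c)$ as $m\to\infty$ and $\widehat G_n(c)\to G(c)$ as $n\to\infty$.*

*Proof* Since $Q_j\le X_{j:m}\le Q_{j+1}$, the $j$th summand of (2) at $x=c$ equals the indicator of $\{X_{j:m}\le c\}$ unless $Q_j\le c<Q_{j+1}$. This exception occurs for at most one $j$. Hence $\widehat F_m(c)$ is within $1/m$ of the proportion of $X_1,\dots,X_m$ not exceeding $c$, which tends to $F(c)$ by the strong law of large numbers. The same argument applies to $\widehat G_n$. ∎

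Our support condition is

$$G(a)<G(b)\ \Longrightarrow\ F(a)<F(b),\qquad a,b\in[-\infty,\infty].\tag{S}$$

It says that $G$ is constant on every interval on which $F$ is constant, that is, the support of $G$ is contained in the support of $F$. It holds for every $G$ when $F$ is strictly increasing, and so in particular under the assumptions used in the original proof.

**Theorem 1** *Let $F$ and $G$ be continuous distribution functions satisfying* (S), *and let $m=m(n)\to\infty$ as $n\to\infty$. Then*

$$\sup_{t\in[0,1]}\big|\widehat{ROC}_{m,n}(t)-ROC(t)\big|\xrightarrow{n\to\infty}0\quad\text{almost surely.}$$

*Proof* Fix an integer $k\ge2$. Choose $c_j\in\mathbb R$ with $G(c_j)=j/k$ for $0<j<k$, and put $c_j=-\infty$ for $j\le0$ and $c_j=+\infty$ for $j\ge k$. By (S), $F(c_0)<F(c_1)<\dots<F(c_k)$. Hence, by Lemma 1, almost surely for all large $n$,

$$F(c_{j-1})<\widehat F_m(c_j)<F(c_{j+1}),\qquad 0<j<k,\tag{4}$$

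$$G(c_{j-1})<\widehat G_n(c_j)<G(c_{j+1}),\qquad 0<j<k.\tag{5}$$

Take such an $n$ and any $t\in[0,1]$. Let $x=\widehat F_m^{-1}(1-t)$ and $y=F^{-1}(1-t)$, and choose $i\in\{0,\dots,k-1\}$ with $c_i\le y\le c_{i+1}$. Then $\widehat F_m(x)=F(y)$ lies in $[F(c_i),F(c_{i+1})]$. We use monotonicity together with (4), and then with (5), for $j=i-1$ and $j=i+2$. This gives

$$c_{i-1}\le x\le c_{i+2},\qquad\text{and hence}\qquad G(c_{i-2})\le\widehat G_n(x)\le G(c_{i+3}).$$

(The lower bounds are trivial if $i-1\le0$, and the upper bounds are trivial if $i+2\ge k$.) Thus $\widehat G_n(x)\in\left[\frac{i-2}k,\frac{i+3}k\right]$, while $G(y)\in\left[\frac ik,\frac{i+1}k\right]$. Therefore

$$\big|\widehat{ROC}_{m,n}(t)-ROC(t)\big|=\big|\widehat G_n(x)-G(y)\big|\le\frac3k\qquad\text{for all }t\in[0,1].$$

Almost surely this holds for every $k$ once $n$ is large enough, which proves the theorem. ∎

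## 3 Necessity of the support condition

The proof of Theorem 1 does not depend on this section. Its purpose is to show that assuming (S) loses nothing.

**Theorem 2** *Let $F$ and $G$ be continuous distribution functions for which* (S) *fails, and let $a,b\in[-\infty,\infty]$ satisfy $G(a)<G(b)$ and $F(a)=F(b)$. Then, almost surely, for all $m,n\ge2$,*

$$\sup_{t\in[0,1]}\big|\widehat{ROC}_{m,n}(t)-ROC(t)\big|\ge\frac{G(b)-G(a)}2>0.$$

*Proof* Denote the supremum by $\Delta$ and let $u=F(a)=F(b)$. The function $\widehat H=\widehat G_n\circ\widehat F_m^{-1}$ is continuous on $[0,1]$, with $\widehat H(0)=0$ and $\widehat H(1)=1$.

For $0\le v<u$ we have $F^{-1}(v)<a$, so $\widehat H(v)\le G(a)+\Delta$. Letting $v\uparrow u$, or using $\widehat H(0)=0$ if $u=0$, we get $\widehat H(u)\le G(a)+\Delta$.

For $u<v\le1$ we have $F^{-1}(v)>b$, so $\widehat H(v)\ge G(b)-\Delta$. Letting $v\downarrow u$, or using $\widehat H(1)=1$ if $u=1$, we get $\widehat H(u)\ge G(b)-\Delta$.

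The two bounds give $2\Delta\ge G(b)-G(a)$. ∎

For example, let $F$ be uniform on $[0,1]\cup[2,3]$ and let $G$ be uniform on $[1,2]$. Both distribution functions are continuous, but the ROC curve jumps from $0$ to $1$ at $t=1/2$. By Theorem 2 with $a=1$ and $b=2$, the uniform error is at least $1/2$ for all sample sizes. So continuity alone is not sufficient in Theorem 1 of Jokiel-Rokita and Pulit (2013).

## 4 Concluding remarks

Theorems 1 and 2 show that, for continuous $F$ and $G$, the estimator (3) is uniformly strongly consistent if and only if (S) holds. The only limit theorem used is the strong law of large numbers for indicators. Densities need not exist, $m(n)$ need not be monotone, and the two samples need not be independent of each other.

The particular form of (2) enters the proof of Theorem 1 only through Lemma 1. The theorem therefore remains true, with the same proof, when $\widehat F_m$ and $\widehat G_n$ are any continuous distribution functions that converge almost surely to $F$ and $G$ at each fixed point.

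This covers the kernel estimator of Lloyd (1998), provided that the kernel is a probability density and both bandwidths tend to zero. Indeed, let $\mathcal K$ be the distribution function of the kernel, let $F_m$ be the empirical distribution function, and let $\widetilde F_m(c)=\frac1m\sum_{j=1}^m\mathcal K((c-X_j)/h_m)$. For every $\delta>0$,

$$F_m(c-\delta)\,\mathcal K(\delta/h_m)\le\widetilde F_m(c)\le F_m(c+\delta)+\mathcal K(-\delta/h_m).$$

Letting $m\to\infty$ and then $\delta\downarrow0$ along a sequence gives $\widetilde F_m(c)\to F(c)$ almost surely, and likewise for the second sample. Hence, for continuous $F$ and $G$ satisfying (S), this kernel ROC estimator also converges uniformly with probability one.

## References

- Bianco, A.M., Boente, G., Pardo-Fernández, J.C.: ROC curve analysis for functional markers. arXiv:2407.20929 (2024)
- Hajek, B., Kang, X.: Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations. arXiv:2202.01956 (2022)
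- Hsieh, F., Turnbull, B.W.: Nonparametric and semiparametric estimation of the receiver operating characteristic curve. *Ann. Stat.* **24**, 25–40 (1996)
- Jokiel-Rokita, A., Pulit, M.: Nonparametric estimation of the ROC curve based on smoothed empirical distribution functions. *Stat. Comput.* **23**, 703–712 (2013)
- Lloyd, C.J.: Using smoothed receiver operating characteristic curves to summarize and compare diagnostic systems. *J. Am. Stat. Assoc.* **93**, 1356–1364 (1998)
- van der Vaart, A.W.: *Asymptotic Statistics*. Cambridge University Press, Cambridge (1998)
- Zieliński, R.: Kernel estimators and the Dvoretzky-Kiefer-Wolfowitz inequality. *Appl. Math.* **34**(3), 401–404 (2007)
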